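# Density estimation from real and artificial data: unconditional consistency and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The density $f$ of $Y=m(X)$ is to be estimated from $n$ copies of $(X,Y)$ and $N$ further copies of the $\mathbb R^d$-valued variable $X$, where $m$ and the distribution of $X$ are unknown. Devroye, Felber and Kohler generated artificial values of $Y$ with a regression estimate and proved $L_1$-consistency when the regression error is of smaller order than the bandwidth. We use part of the real data to correct the artificial data, and we let the data select the bandwidth and the regression estimate. The resulting density estimate is strongly $L_1$-consistent with no condition on the regression estimates. It satisfies a finite sample bound which improves the known rates. For Hölder smooth $m$ and $f$, and an arbitrary distribution of $X$ on the unit cube, we determine the minimax $L_1$-error up to a constant factor, for all $n$, $N$, $d$ and all orders of smoothness. The rate has four regimes, and the estimate attains it adaptively.

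*AMS classification:* Primary 62G07; secondary 62G20, 62C20.

*Key words and phrases:* Density estimation, $L_1$-error, artificial data, consistency, minimax rate.

## 1 Introduction

Consider an $\mathbb R^d$-valued random variable $X$ with distribution $\mu$, and a measurable function $m$ for which $Y=m(X)$ has a density $f$ on $\mathbb R$. Let $X_1,X_2,\dots$ be independent copies of $X$ and put $Y_i=m(X_i)$. The data are
$$(X_1,Y_1),\dots,(X_n,Y_n),\quad X_{n+1},\dots,X_{n+N}.$$
Devroye, Felber and Kohler (2013) call this the finite information model. Its extreme cases are the classical model, where $N=0$, and the full information model, where $\mu$ is known. We measure errors in the norm $\|g\|=\int|g(y)|\,dy$.

The kernel estimate based on $Y_1,\dots,Y_n$ is consistent for every $f$ (Devroye (1983)). Its error is of order $n^{-r/(2r+1)}$ for compactly supported densities of smoothness $r$. To do better, Devroye, Felber and Kohler (2013) mixed it with a kernel estimate based on the artificial data $m_n(X_{n+i})$, where $m_n$ is a regression estimate. Their main theorem gives consistency if, outside a set of small $\mu$-measure, $|m_n-m|$ is of smaller order than the bandwidth $h$. They asked for rates of convergence and for a minimax theory, which was missing even for $N=0$.

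Later work retained this link between regression error and bandwidth. Bott, Devroye and Kohler (2013) proved consistency for data whose average error is $o(h)$. Rates were obtained by Felber, Kohler and Krzyżak (2015), who also chose the parameters from the data, and by Bott, Felber and Kohler (2015) and Kohler and Krzyżak (2021). See also Theorem 1 of Kersting and Kohler (2020). For compactly supported $f$ and a regression error $\delta$, these bounds have the form $h^r+(Nh)^{-1/2}+\delta/h$, which at the best $h$ is
$$N^{-r/(2r+1)}+\delta^{r/(r+1)}.\tag{1}$$
Ditkowski, Fibich and Sagiv (2020) obtain faster rates in a different model, with a chosen design, a known smooth input density and a nonvanishing gradient of $m$. We know of no earlier minimax result for the finite information model.

This paper has two main results. Theorem 1 gives an estimate whose consistency needs no link between regression error and bandwidth, together with an error bound valid for all $\mu$ and $m$. In particular, the last term of (1) can be replaced by
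$$\min\left\{n^{-r/(2r+1)},\ (\delta^2/n)^{r/(2r+3)},\ \delta^{r/(r+1)}\right\}.$$
Theorem 2 gives the minimax rate when $m$ has smoothness $p$. It shows that the additional values of $X$ can improve the rate if and only if $p>d/(2r+1)$. For example, let $d=2$, let $m$ and $f$ be Lipschitz, and let $N$ be large. The real data alone give $n^{-1/3}$, the bound (1) gives $n^{-1/4}$, and the minimax rate is $n^{-2/5}$.

Several of our tools are known. Correcting predictions by observed residuals is the idea behind augmented estimates for missing data (Robins, Rotnitzky and Zhao (1994)) and prediction-powered inference (Angelopoulos et al. (2023)). Giles, Nagapetyan and Ritter (2015) used differences of smooth kernels to reduce the variance in multilevel Monte Carlo approximation of densities, and our estimate (2) is a two-level scheme of that kind. The selection rule is a variant of that of Goldenshluger and Lepski (2011), with Rademacher penalties as in Bartlett, Bousquet and Mendelson (2005). Our contributions are the distribution-free analysis, the minimax rate and the construction that proves its optimality.

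Section 2 explains the correction in a discrete setting. Section 3 treats the general model, and Section 4 introduces a specific regression estimate and states the minimax result. Section 5 lists open questions. The longer proofs are in the Appendix.

## 2 The discrete analog

Throughout the paper $n\ge3$, $N\ge0$ and $l=\lfloor n/3\rfloor$. Regression estimates are computed from $\mathcal D=((X_1,Y_1),\dots,(X_l,Y_l))$, and $\mathbf E^*$ denotes expectation given $\mathcal D$. The remaining indices are divided into
$$I_1=\{l+1,\dots,2l\},\qquad I_2=\{2l+1,\dots,n+N\}.$$
Thus $|I_1|\ge n/5$ and $|I_2|\ge(n+N)/3$.

Suppose for the moment that $m$ and its estimate $m_n$ take values in $\{1,\dots,B\}$. Put $\widehat Y_i=m_n(X_i)$ and $\epsilon=\mu\{m_n\ne m\}$. The frequencies of the $\widehat Y_i$ can have an $\ell_1$-bias of $2\epsilon$, however large $N$ is. In contrast,
$$\widehat u_b=\frac1{|I_1|}\sum_{i\in I_1}\left(1_{\{Y_i=b\}}-1_{\{\widehat Y_i=b\}}\right)+\frac1{|I_2|}\sum_{i\in I_2}1_{\{\widehat Y_i=b\}}$$
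is unbiased for $u_b=\mathbf P\{Y=b\}$. Viewed as a vector indexed by $b$, each term of the first sum has expected $\ell_1$-norm $2\epsilon$ and expected squared Euclidean norm $2\epsilon$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbf E^*\sum_b|\widehat u_b-u_b|\le\min\left\{4\epsilon,\sqrt{2B\epsilon/|I_1|}\right\}+\sqrt{B/|I_2|}.$$
So the error is always $O(\sqrt{B/n})$, and it is of smaller order as soon as $\epsilon\to0$ and $N/n\to\infty$. In the continuous case $1/h$ takes the role of $B$.

## 3 The general finite information model

Let $K$ be a Lipschitz function which vanishes outside $[-1,1]$ and has integral one. Put $\kappa=\|K\|$ and $K_h(y)=K(y/h)/h$. Let $m_{n,1},\dots,m_{n,J}$, with $J<n$, be arbitrary regression estimates, that is, real measurable functions of $x$ and $\mathcal D$. Put $m_{n,0}=0$.

For $0\le j\le J$ and $0<h\le1$ set $\widehat Y_i=m_{n,j}(X_i)$ and
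$$W_i=\begin{cases}K_h(\cdot-Y_i)-K_h(\cdot-\widehat Y_i),&i\in I_1,\\ K_h(\cdot-\widehat Y_i),&i\in I_2.\end{cases}$$
The corrected estimate is
$$g_{j,h}=\frac1{|I_1|}\sum_{i\in I_1}W_i+\frac1{|I_2|}\sum_{i\in I_2}W_i.\tag{2}$$
It has integral one, and $\mathbf E^*g_{j,h}=K_h*f$ for every $j$.

To choose $j$ and $h$, let $\mathbf E_\varepsilon$ denote the average over independent uniform signs $\varepsilon_i$, with the data held fixed. For $\xi>0$ define
$$\operatorname{pen}_\xi(j,h)=\sum_{I\in\{I_1,I_2\}}\frac1{|I|}\left(8\,\mathbf E_\varepsilon\Big\|\sum_{i\in I}\varepsilon_iW_i\Big\|+2\sqrt{\xi\sum_{i\in I}\|W_i\|^2}+26\kappa\xi\right).$$
Write $\operatorname{pen}=\operatorname{pen}_{4\log n}$ and $\Lambda=\{0,\dots,J\}\times\{2^{-1},\dots,2^{-n}\}$. Let $\widehat\lambda$ be the first minimizer over $\Lambda$ of
$$Q(\lambda)=\operatorname{pen}(\lambda)+\max_{\lambda'=(j',h')\in\Lambda}\Big(\|K_{h'}*g_\lambda-g_{\lambda'}\|-\operatorname{pen}(\lambda')\Big)_+ .$$
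Our final estimate is the density
$$g_n=(g_{\widehat\lambda})_+\big/\|(g_{\widehat\lambda})_+\| .$$

The regression error enters only through
$$e_u=e_u(j,h)=\int\min\left\{1,\frac{|m_{n,j}(x)-m(x)|}{h}\right\}^u\mu(dx),\qquad u=1,2.$$
Note that $e_2\le e_1\le1$. With $\tau_j(A)=\mathbf P\{|Y|>A\}+\mu\{|m_{n,j}|>A\}$, put
$$\mathcal E_\xi(j,h)=\|K_h*f-f\|+\frac\xi n+\inf_{A\ge1}\left[\tau_j(A)+\sqrt{\frac{A/h+\xi}{n+N}}+\min\left\{e_1,\sqrt{e_2\,\frac{A/h+\xi}{n}}\right\}\right].$$

**Theorem 1** *There is a constant $c$, depending only on $K$, such that the following holds for all $\mu$ and $m$ for which $m(X)$ has a density $f$, and for all regression estimates.*

*(a) For $0\le j\le J$, $0<h\le1$ and $\xi>0$,*
$$\mathbf E^*\|g_{j,h}-f\|\le c\,\mathcal E_0(j,h)\quad\text{and}\quad\mathbf P\{\|g_{j,h}-f\|>c\,\mathcal E_\xi(j,h)\}\le10e^{-\xi}.$$

*(b) With probability at least $1-10/n^2$,*
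$$\|g_n-f\|\le c\min_{(j,h)\in\Lambda}\mathcal E_{4\log n}(j,h).$$

*(c) For every sequence $N=N(n)\ge0$, we have $\|g_n-f\|\to0$ almost surely.*

**Proof.** See Section 6.1.

The correction weakens the conditions for consistency even when the bandwidth is deterministic.

**Corollary 1** *Suppose that $h_n\to0$ and $(n+N)h_n\to\infty$, and that one of the following holds in probability [almost surely]:*

*(i) $e_1(1,h_n)\to0$;*

*(ii) $nh_n\to\infty$ and $\mu\{|m_{n,1}-m|>1\}\to0$.*

*Then $\|g_{1,h_n}-f\|\to0$ in probability [almost surely].*

**Proof.** We have $\tau_1(A)\le2\mathbf P\{|Y|>A-1\}+\mu\{|m_{n,1}-m|>1\}$. The last term is at most $e_1$, so it tends to zero in both cases. For fixed $A$ all other terms of $\mathcal E_{4\log n}(1,h_n)$ tend to zero, since $\|K_h*f-f\|\to0$ as $h\to0$. Let $A\to\infty$, and use Theorem 1(a) and the Borel–Cantelli lemma. □

**Remark 1.** For every set $S$ we have $e_1\le\mu(S^c)+\sup_S|m_{n,1}-m|/h$. So the hypotheses of Theorem 1 of Devroye, Felber and Kohler (2013), imposed on $m_{n,1}$, imply (i). Condition (ii) requires no rate, and not even consistency, of the regression estimate.

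Without the correction, (ii) is not sufficient. Let $X$ be uniform on $[0,1]$, let $m(x)=x$, and let $m_{n,1}$ round $x$ to the nearest multiple of $4h_n$. The kernel estimate from the artificial data then vanishes on asymptotically half of $[0,1]$.

Write $p=s+\beta$ with $s\in\mathbb N_0$ and $0<\beta\le1$. A function is $(p,C)$-smooth if its partial derivatives of order $s$ exist and are Hölder continuous with exponent $\beta$ and constant $C$. We say that $K$ has order $r$ if $\int u^iK(u)\,du=0$ for all integers $1\le i<r$. From now on $c$ denotes positive constants, which may change from line to line and depend only on $K$, $d$ and the smoothness parameters.

**Corollary 2** *Let $f$ be $(r,L)$-smooth on $\mathbb R$ and zero outside $[0,1]$, and let $K$ have order $r$. Suppose that $m_{n,j}$ takes values in $[0,1]$. Put $\delta^2=\mathbf E\int|m_{n,j}-m|^2d\mu$ and*
$$\rho=\max\left\{(n+N)^{-\frac r{2r+1}},\ \min\left\{n^{-\frac r{2r+1}},\ (\delta^2/n)^{\frac r{2r+3}},\ \delta^{\frac r{r+1}}\right\}\right\}.$$
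*Then $\mathbf E\|g_{j,h}-f\|\le c\rho$ for $h=\rho^{1/r}$, and $\mathbf E\|g_n-f\|\le c\,(\rho+(\log n)/n)$.*

**Proof.** Taylor's formula gives $\|K_h*f-f\|\le ch^r$. Take $A=1$, so that $\tau_j(A)=0$. By Jensen's inequality, for $0\le\xi\le1/h$,
$$\mathbf E\,\mathcal E_\xi(j,h)\le c\left(h^r+\frac1{\sqrt{(n+N)h}}+\min\left\{\mathbf Ee_1,\sqrt{\frac{\mathbf Ee_2}{nh}}\right\}+\frac\xi n\right).\tag{3}$$
Here $\mathbf Ee_1\le\delta/h$ and $\mathbf Ee_2\le\min\{1,\delta^2/h^2\}$. Hence the right side is at most $c(h^r+\xi/n)$ whenever $h\ge\rho^{1/r}$. The first claim follows with $\xi=0$.

For the second claim we may assume that $n$ is large, since $\|g_n-f\|\le2$. The grid then contains an $h$ between $\max\{\rho,1/n\}^{1/r}$ and twice this number, and this $h$ satisfies $4\log n\le1/h$. Apply Theorem 1(b). □

**Remark 2.** The middle term of the minimum is of strictly smaller order than the other two whenever $n^{-(r+1)}\ll\delta\ll n^{-1/(2r+1)}$. For Lipschitz $f$ and large $N$, the artificial data therefore help once $\delta=o(n^{-1/3})$. The bound (1) needs $\delta=o(n^{-2/3})$.

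## 4 The local polynomial interpolant and the minimax rate

Let $\mathcal F$ be the class of pairs $(\mu,m)$ such that

- $\mu$ is any probability measure on $[0,1]^d$;
- $m:[0,1]^d\to\mathbb R$ is $(p,C)$-smooth;
- $m(X)$ has a density which is $(r,L)$-smooth on $\mathbb R$ and zero outside $[0,1]$.

We need a regression estimate that works for every $\mu$. Let $\mathcal P_s$ be the space of polynomials of total degree at most $s$, and let $D$ be its dimension. Call $a\in[0,1]$ *admissible* for $x$ if there are weights $w_1,\dots,w_l$, with $w_i=0$ whenever $\|X_i-x\|_\infty>a$, such that
$$\sum_i|w_i|\le2D\quad\text{and}\quad\sum_iw_iP(X_i)=P(x)\quad\text{for all }P\in\mathcal P_s .$$
Let $R_s(x)$ be the smallest admissible value, and take the corresponding weights of least Euclidean norm. If no value is admissible, put $R_s(x)=1$ and take zero weights. For $s=0,\dots,n-2$, let $m_{n,s+1}(x)$ be the point of $[0,1]$ closest to $\sum_iw_iY_i$.

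**Lemma 1** *For every $\mu$ on $[0,1]^d$, we have $\mathbf E\int R_s(x)^d\mu(dx)\le c(d,s)/n$.*

The proof is in Section 6.2. For $s=0$ this is a known nearest neighbor bound (Biau and Devroye (2015), Chapter 2). Noiseless regression with random design was studied by Kohler and Krzyżak (2013) and, for design densities bounded away from zero, by Bauer et al. (2017).

Put $q=d/p$ and
$$\gamma=\begin{cases}\dfrac r{2r+1}&\text{if }q\ge2r+1,\\[2mm]\dfrac{r(q+2)}{q(2r+3)}&\text{if }2\le q<2r+1,\\[2mm]\dfrac{2r}{2r+1+q}&\text{if }1\le q<\min\{2,2r+1\},\\[2mm]\dfrac r{r+q}&\text{if }q<1.\end{cases}$$
We refer to these as cases 1 to 4. In all of them $r/(2r+1)\le\gamma<1$.

**Theorem 2** *Let $d\ge1$ and $p,r>0$.*

*(a) Let $K$ have order $r$, and let $g_n$ be built from the regression estimates above. For all $n\ge3$ and $N\ge0$,*
$$\sup_{\mathcal F}\mathbf E\|g_n-f\|\le c\left(n^{-\gamma}+(n+N)^{-r/(2r+1)}\right).$$

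*(b) Suppose that $C$ and $L$ exceed a constant depending only on $d,p,r$. For all $n\ge3$, $N\ge0$ and every estimate $\widetilde f$,*
$$\sup_{\mathcal F}\mathbf E\|\widetilde f-f\|\ge c\left(n^{-\gamma}+(n+N)^{-r/(2r+1)}\right).$$
*The lower bound $cn^{-\gamma}$ also holds for estimates that know $\mu$.*

The estimate does not use $p$, $C$ or $L$, and it needs only an upper bound on $r$ to fix the kernel. Some lower bound on the constants is necessary in (b), since $\mathcal F$ can otherwise be empty.

**Proof.** Part (b) is proved in Section 6.3. For (a), write $p=s+\beta$ and $j=s+1$. We may assume that $n$ is large.

Let $T$ be the Taylor polynomial of $m$ at $x$ of degree $s$. If $x$ has an admissible value, then
$$\Big|\sum_iw_iY_i-m(x)\Big|=\Big|\sum_iw_i\big(m(X_i)-T(X_i)\big)\Big|\le cR_s(x)^p .$$
Since $m\in[0,1]$ $\mu$-almost everywhere, it follows that $|m_{n,j}-m|\le cR_s^p$ $\mu$-almost everywhere, including at points with no admissible value. Lemma 1 gives
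$$\mathbf E\int|m_{n,j}-m|^q\,d\mu\le c/n .$$

We now bound the minimum in (3).

- In case 1, use $e_2\le1$.
- In case 2, Jensen's inequality gives $\mathbf Ee_2\le cn^{-2/q}h^{-2}$.
- In case 3, $\min\{1,u\}^2\le u^q$ gives $\mathbf Ee_2\le ch^{-q}/n$.
- In case 4, $\min\{1,u\}\le u^q$ gives $\mathbf Ee_1\le ch^{-q}/n$.

So the minimum is at most $c\,\Gamma(h)$, where in the four cases respectively
$$\Gamma(h)=(nh)^{-1/2},\qquad n^{-1/q-1/2}h^{-3/2},\qquad n^{-1}h^{-(q+1)/2},\qquad n^{-1}h^{-q}.\tag{4}$$
The function $\Gamma$ is decreasing, and $h_0=n^{-\gamma/r}$ satisfies $\Gamma(h_0)=h_0^r=n^{-\gamma}$. Choose a grid value $h$ between $\max\{h_0,(n+N)^{-1/(2r+1)}\}$ and twice this number. Then $4\log n\le1/h$. The claim follows from (3), Theorem 1(b) and $\gamma<1$. □

**Remark 3.** For $N=O(n)$ the minimax rate is $n^{-r/(2r+1)}$, however smooth $m$ is. In the full information model it is $n^{-\gamma}$, since one can then simulate further values of $X$. This rate is reached exactly when $n+N$ is at least of order $n^{\gamma(2r+1)/r}$.

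**Remark 4.** Inserting $\delta=n^{-p/d}$ in (1) gives the exponent $r/(q(r+1))$. For $1<q<2r+1$, the exponent $\gamma$ is strictly larger than both this and $r/(2r+1)$. For $q<1$, the value $\delta=n^{-p/d}$ is not available for general $\mu$, because a region of mass $1/n$ may contain no observation (cf. Kohler and Krzyżak (2013)). In that case $\gamma$ exceeds the exponent $r/(r+1)$ which (1) gives for $\delta=1/n$.

## 5 An outlook

The measures in our lower bound are concentrated on line segments. If $\mu$ has a density bounded away from zero, better regression estimates exist and Corollary 2 applies to them, but we do not determine the minimax rate for that smaller class.

The constants in the penalty were chosen for the proof, and we have not studied the selection rule numerically. Minimax rates for vector-valued $m$ are also not addressed here.

## 6 Appendix: Proofs

### 6.1 Proof of Theorem 1

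We use two published inequalities.

**(F1)** (Boucheron, Lugosi and Massart (2013), Theorem 6.12.) Let $Z\ge0$ be a function of independent variables. Suppose there are $Z_i$, not depending on the $i$th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then $\mathbf Ee^{uZ}\le\exp((e^u-1)\mathbf EZ)$ for all real $u$. Taking $u=\pm1$ and using Markov's inequality, each of
$$Z\le2\mathbf EZ+\xi,\qquad\mathbf EZ\le2Z+2\xi$$
holds with probability at least $1-e^{-\xi}$.

**(F2)** (Bousquet (2002).) Let $W_1,\dots,W_\nu$ be i.i.d. Let $U=\sup_\phi\sum_i\phi(W_i)$, where the supremum is over a countable class with $\mathbf E\phi(W_1)=0$, $|\phi|\le b$ and $\nu\mathbf E\phi(W_1)^2\le v$. With probability at least $1-e^{-\xi}$,
$$U\le\mathbf EU+\sqrt{2\xi(v+2b\,\mathbf EU)}+b\xi/3 .$$

**Lemma 2** *Let $W_1,\dots,W_\nu$ be i.i.d. random elements of $L_1(\mathbb R)$ with $\|W_i\|\le B$. Put*
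$$U=\Big\|\sum_i(W_i-\mathbf EW_i)\Big\|,\qquad Z=\mathbf E_\varepsilon\Big\|\sum_i\varepsilon_iW_i\Big\|,\qquad V=\sum_i\|W_i\|^2 .$$
*Then $\mathbf EU\le2\mathbf EZ$, and with probability at least $1-5e^{-\xi}$,*
$$U\le8Z+2\sqrt{\xi V}+13B\xi\le16\mathbf EZ+3\sqrt{\xi\mathbf EV}+23B\xi .$$

**Proof.** By scaling we may take $B=1$. The first claim is the usual symmetrization inequality.

Since $L_1$ is separable, its norm is the supremum of countably many linear functionals of norm at most one. So (F2) applies with $b=2$ and $v=\mathbf EV$. Using $\sqrt{8\xi\mathbf EU}\le\mathbf EU+2\xi$, we get
$$U\le4\mathbf EZ+\sqrt{2\xi\mathbf EV}+3\xi\tag{5}$$
with probability at least $1-e^{-\xi}$.

Both $V$ and $Z$ satisfy the hypothesis of (F1), with $V_i$ and $Z_i$ obtained by omitting the $i$th summand. This is clear for $V$. For $Z$, Jensen's inequality and the triangle inequality give $0\le Z-Z_i\le1$. The identity $(\nu-1)\sum_j\varepsilon_jW_j=\sum_i\sum_{j\ne i}\varepsilon_jW_j$ gives $(\nu-1)Z\le\sum_iZ_i$, which is the remaining condition.

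Inserting $\mathbf EZ\le2Z+2\xi$ and $\mathbf EV\le2V+2\xi$ in (5) gives the first inequality. The bounds $Z\le2\mathbf EZ+\xi$ and $V\le2\mathbf EV+\xi$ give the second. □

*In the first step we prove (a).* Fix $j$ and $h$, and condition on $\mathcal D$. Apply Lemma 2 with $B=2\kappa$ to $I=I_1$ and $I=I_2$, and call the resulting quantities $Z_I$ and $V_I$. With probability at least $1-10e^{-\xi}$,
$$\|g_{j,h}-K_h*f\|\le\operatorname{pen}_\xi(j,h)\le c\sum_{I\in\{I_1,I_2\}}\frac{\mathbf E^*Z_I+\sqrt{\xi\mathbf E^*V_I}+\xi}{|I|}.\tag{6}$$
Moreover, $\mathbf E^*\|g_{j,h}-K_h*f\|$ is bounded by the right side with $\xi=0$.

Let $A\ge1$ and $i\in I$. If $|u|\le A$, then $K_h(\cdot-u)$ vanishes outside $[-A-1,A+1]$. Use the Cauchy–Schwarz inequality on this interval and the triangle inequality outside it, or else use the triangle inequality everywhere. This gives
$$\frac{\mathbf E^*Z_I}{|I|}\le\min\left\{\mathbf E^*\|W_i\|,\ \sqrt{\frac{4A}{|I|}\mathbf E^*\!\int W_i^2}+\kappa\,\tau_j(A)\right\}.$$

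For $i\in I_1$, the function $W_i$ vanishes outside a set of length at most $4h$. As $K$ is bounded and Lipschitz, $|W_i|\le ch^{-1}\min\{1,|Y_i-\widehat Y_i|/h\}$. Therefore
$$\mathbf E^*\|W_i\|\le ce_1,\qquad\mathbf E^*\|W_i\|^2\le ce_2,\qquad\mathbf E^*\!\int W_i^2\le ce_2/h .$$
For $i\in I_2$ the same bounds hold with $e_1$ and $e_2$ replaced by one. Thus the right side of (6) is at most
$$c\left(\tau_j(A)+\sqrt{\frac{A/h+\xi}{n+N}}+\min\left\{e_1,\sqrt{\frac{Ae_2}{nh}}\right\}+\sqrt{\frac{\xi e_2}n}+\frac\xi n\right).$$
Since $\sqrt{\xi e_2/n}\le e_1+\xi/n$, the infimum of this expression over $A$ is at most $c\,\mathcal E_\xi(j,h)$. Adding the bias $\|K_h*f-f\|$ proves (a).

*In the second step we prove (b).* Take $\xi=4\log n$. As $|\Lambda|\le n^2$, with probability at least $1-10/n^2$ the inequalities (6) hold for all of $\Lambda$. We work on this event.

Fix $\lambda=(j,h)\in\Lambda$ and put $\Delta=\|K_h*f-f\|+\operatorname{pen}(\lambda)$. Then $\|g_\lambda-f\|\le\Delta\le c\,\mathcal E_\xi(\lambda)$. For every $\lambda'=(j',h')$,
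$$\|K_{h'}*g_\lambda-g_{\lambda'}\|\le\kappa\|g_\lambda-f\|+\operatorname{pen}(\lambda').$$
Hence $Q(\widehat\lambda)\le Q(\lambda)\le(1+\kappa)\Delta$.

Let $\widehat h$ be the bandwidth in $\widehat\lambda$. Convolutions commute, so
$$\begin{aligned}g_{\widehat\lambda}-f={}&(g_{\widehat\lambda}-K_{\widehat h}*f)+K_{\widehat h}*(f-K_h*f)+K_h*(K_{\widehat h}*f-g_{\widehat\lambda})\\&+(K_h*g_{\widehat\lambda}-g_\lambda)+(g_\lambda-f).\end{aligned}$$
The five terms have norms at most $Q(\widehat\lambda)$, $\kappa\Delta$, $\kappa Q(\widehat\lambda)$, $Q(\widehat\lambda)+\Delta$ and $\Delta$. Thus $\|g_{\widehat\lambda}-f\|\le c\Delta$.

Normalization does not increase the error (Devroye and Györfi (1985)). Indeed, if $\int g=1$, then
$$\big\|g_+/\|g_+\|-f\big\|\le\|g_+-f\|+\|g_+\|-1=\|g_+-f\|+\|g_-\|=\|g-f\| .$$
This proves (b).

*In the third step we prove (c).* Take $j=0$, and fix $h=2^{-i}$ and $A\ge1$. Part (b), the bound $e_2\le1$ and the Borel–Cantelli lemma give
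$$\limsup_{n\to\infty}\|g_n-f\|\le c\big(\|K_h*f-f\|+\mathbf P\{|Y|>A\}\big)\quad\text{almost surely}.$$
Let $i$ and $A$ tend to infinity through the integers. □

### 6.2 Proof of Lemma 1

Take any points $x_0,\dots,x_l\in[0,1]^d$. Let $R_i$ be the value of $R_s(x_i)$ computed from the other $l$ points. By exchangeability it suffices to prove
$$\sum_iR_i^d\le c(d,s).$$
We use dyadic cubes, with boundaries assigned so that the generations form nested partitions of $[0,1]^d$. A cube is *empty* if it contains none of the points. Let $Q$ be a dyadic cube of side $a$.

*First, at most $D$ indices $i$ satisfy $x_i\in Q$ and $R_i>a$.* We use Auerbach's determinant argument. Consider the vectors of monomials $(x_i^\alpha)_{|\alpha|\le s}\in\mathbb R^D$ for $x_i\in Q$. Among them choose a basis of their span whose determinant, in fixed coordinates on the span, has maximal absolute value. By Cramer's rule, each of the other vectors is a combination of this basis with coefficients in $[-1,1]$. So $a$ is admissible for all indices outside the basis.

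*Second, there is an integer $b=b(d,s)\ge1$ such that, if $x_i\in Q$ and $R_i>a$, then $Q$ has an empty dyadic subcube of side $2^{-b}a$.* This is the norming set argument (Wendland (2005), Chapter 3). Suppose that there is no such subcube. Then every point of $Q$ is within distance $2^{1-b}a$ of some $x_j\in Q$ with $j\ne i$. By scaling and the equivalence of norms on $\mathcal P_s$, each $P\in\mathcal P_s$ has Lipschitz constant at most $c(d,s)a^{-1}\sup_Q|P|$ on $Q$. For $b$ large enough it follows that
$$|P(x_i)|\le\sup_Q|P|\le2\max\{|P(x_j)|:x_j\in Q,\ j\ne i\}.$$
By the Hahn–Banach theorem, the functional $(P(x_j))_j\mapsto P(x_i)$ is represented by weights with $\sum|w_j|\le2$. Hence $R_i\le a$, a contradiction.

Now let $R_i>0$. Let $Q_i$ be the dyadic cube containing $x_i$ whose side $a_i$ satisfies $R_i/2\le a_i<R_i$. Choose an empty subcube of side $2^{-b}a_i$, and let $E_i$ be the largest empty dyadic cube containing it. Since $Q_i$ is not empty, it is one of the first $b$ ancestors of $E_i$. By the first claim, any given cube therefore occurs as $E_i$ for at most $bD$ indices. Distinct maximal empty cubes are disjoint, so
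$$\sum_iR_i^d\le2^{d(b+1)}\sum_{i:R_i>0}\operatorname{vol}(E_i)\le2^{d(b+1)}\,bD.\qquad\square$$

### 6.3 Proof of Theorem 2(b)

We construct examples with $X\in[0,3]^d$ and $Y\in[-1,2]$ whose smoothness constants depend only on $d,p,r$. Passing to $X/3$ and $(Y+1)/3$ multiplies these constants by fixed factors and preserves $L_1$-errors, so this suffices.

Fix the following $C^\infty$ functions:

- a density $f_0$ which vanishes outside $[-1,2]$ and is at least $1/3$ on $[0,1]$;
- a nonzero $\psi:\mathbb R\to[0,1]$ with support in $[0,1/2]$;
- $\chi$ on $\mathbb R^d$, with support in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$;
- $\zeta$ on $\mathbb R$, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$.

The squared Hellinger distance $\mathcal H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is at most $2$. It is subadditive over products and bounded by the Kullback–Leibler divergence, and $\mathcal H$ bounds the total variation distance (Tsybakov (2009), Section 2.4).

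We use Assouad's method in the following form. Let $\theta=(\theta_B)$ be a sign vector indexed by disjoint intervals $B$, with target density $f_\theta$ and data distribution $P_\theta$. Suppose that $\mathcal H^2(P_\theta,P_{\theta'})\le1/4$ and $\int_B|f_\theta-f_{\theta'}|\ge a_B$ whenever $\theta$ and $\theta'$ differ only at $B$. Then every estimate satisfies
$$\max_\theta\mathbf E_\theta\|\widetilde f-f_\theta\|\ge\frac14\sum_Ba_B.\tag{7}$$
Indeed, the two risks on $B$ add up to at least $a_B\int\min(dP_\theta,dP_{\theta'})\ge a_B/2$. Averaging over $\theta$ and summing over $B$ gives (7).

The main construction is the next lemma. It shifts $m$ up or down on many small cells. The number of upward shifts in each group of cells is prescribed exactly, which keeps $f$ smooth. Their positions are random, which makes this number hard to infer from the sample.

**Lemma 3** *Let $M\ge1$ and $h\le1$ be integer powers of two, with $k=M^d\le n$. Let $t$ be the largest integer power of two not exceeding $\min\{h,M^{-p}\}$. Assume that $t=h$ or $p\le d/2$. Then every estimate, even one that knows $\mu$, satisfies*
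$$\sup_{\mathcal F}\mathbf E\|\widetilde f-f\|\ge c\min\left\{h^r,\ \frac kn\cdot\frac th\cdot\frac1{\sqrt{\max\{1,kh\}}}\right\}.$$

**Proof.** *Step 1: blocks and groups.* Put
$$H=\max\{h,1/k\},\qquad\omega=\max\{t,1/k\},\qquad G=k\omega .$$
Divide $[0,1)$ into blocks $B$ of length $H$, and each block into intervals $I$ of length $\omega$. Each $I$ contains exactly $G$ of the points $y_j=(j-1/2)/k$, $1\le j\le k$. Their indices form the *group* of $I$.

If $t=h$, then $G=kH\ge\sqrt{kH}$. If $t<h$, then $t$ is the largest power of two not exceeding $M^{-p}$, and $M^{-p}\ge k^{-1/2}$. In that case $t\ge1/k$ and $G=kt\ge\sqrt k/2$. So in all cases $G\ge\sqrt{kH}/2$. Also, $t<1/k$ implies $H=\omega=1/k$.

Let $v$ be the least integer which is at least $G/\sqrt{kH}$ and has the parity of $G$. Put $\pi=v/G$. Then
$$1\le v\le G,\qquad(kH)^{-1/2}\le\pi\le5(kH)^{-1/2}.\tag{8}$$

For $B=[b,b+H)$ define
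$$\Psi_B(y)=\sum_{i=0}^{H/h-1}\psi\left(\frac{2(y-b-H/4)}h-i\right),\qquad\Phi_B(y)=\Psi_B(y-t/8)-\Psi_B(y+t/8).$$
The bumps of $\Psi_B$ lie in the middle half of $B$ and are separated by gaps of at least $h/4$. After shifts by $\pm t/8$ they stay in $B$, and different bumps do not overlap.

For $0<a\le1/2$, integration against $y$ gives $\|\psi(\cdot-a)-\psi\|\ge a\int\psi$. Applying this with $a=t/(2h)$, and using the mean value theorem for the derivatives, we get
$$\|\Phi_B\|\ge cH\,t/h,\qquad\sup|\Phi_B^{(i)}|\le c_i\,t\,h^{-i-1}\quad(i\ge0).\tag{9}$$
By the derivative bounds, $\sum_B\theta_B\Phi_B$ is $(r,c\,t\,h^{-r-1})$-smooth for all signs $\theta_B$.

*Step 2: the functions $m$.* Divide $[0,1]^d$ into $k$ cubes of side $1/M$. The affine function
$$u(x)=\sum_{i=1}^dM^{1-i}x^{(i)}-\frac12\sum_{i=1}^{d-1}M^{-i}$$
maps their centers bijectively onto $\{y_1,\dots,y_k\}$, as expansion in base $M$ shows. Number the centers $z_j$ so that $u(z_j)=y_j$. For $\sigma\in\{-1,1\}^k$ put
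$$\begin{aligned}m_\sigma(x)={}&\zeta(x^{(1)})u(x)+\big(1-\zeta(x^{(1)})\big)(3x^{(1)}-7)\\&+t\sum_{j=1}^k\chi\big(M(x-z_j)\big)\left(4M(x^{(1)}-z_j^{(1)})+\frac{\sigma_j}8\right).\end{aligned}$$
On $[0,3]^d$, the derivatives of each order of the first line are bounded uniformly in $M$. The summands in the second line have disjoint supports, so that line has derivatives of order $i$ bounded by $c_itM^i$. It is therefore $(p,ctM^p)$-smooth. As $tM^p\le1$, every $m_\sigma$ is $(p,c)$-smooth.

Let $\mathbf e$ be the first unit vector. On the segment $S_j=\{z_j+a\mathbf e:|a|\le1/(4M)\}$ we have
$$m_\sigma(z_j+a\mathbf e)=y_j+(1+4tM)a+\sigma_jt/8.\tag{10}$$
The map $T_j(z_j+a\mathbf e)=y_j+(1+4tM)a$ is a bijection from $S_j$ onto the interval with center $y_j$ and radius $t+1/(4M)$.

If $y_j\in I\subseteq B$, this interval contains $I\cap\operatorname{supp}\Psi_B$. That is clear when $\omega=t$. Otherwise $I=B$ has center $y_j$, and its middle half has radius $1/(4k)\le1/(4M)$.

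*Step 3: the measure $\mu$.* Put $\alpha=1/16000$ and
$$\eta=\alpha\min\{k/n,\ h^{r+1}/(\pi t)\}.$$
For $y_j\in I\subseteq B$, define $\mu$ on $S_j$ by requiring that its image under $T_j$ has density $\eta\Psi_B1_I/G$. Then
$$\mu(S_j)\le\eta\omega/G=\eta/k\le\alpha/n.\tag{11}$$
Place the rest of $\mu$ on $[2,3]\times\{0\}^{d-1}$, where $m_\sigma(x)=3x^{(1)}-7$, so that its image under this map has density
$$f_0(y)-\frac\eta2\sum_B\big(\Psi_B(y-t/8)+\Psi_B(y+t/8)\big).$$
This function is nonnegative because $\eta\le1/3$. The total mass of $\mu$ is one, and $\mu$ does not depend on $\sigma$.

Given $\theta=(\theta_B)$, draw $\sigma$ independently across groups and independently of the $X_i$. In the group of $I\subseteq B$, choose it uniformly among the sign vectors with sum $\theta_Bv$. Exactly a fraction $(1+\theta_B\pi)/2$ of the signs in that group are then positive. By (10), for *every* such $\sigma$ the density of $m_\sigma(X)$ is
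$$f_\theta=f_0+\frac{\eta\pi}2\sum_B\theta_B\Phi_B .$$
By Step 1 and the choice of $\eta$, this density is $(r,c)$-smooth.

Let $P_\theta$ be the distribution of the data, averaged over $\sigma$. The risk under $P_\theta$ is an average of risks of members of the class, so it suffices to bound it from below.

*Step 4: the Hellinger distance.* Let $\theta$ and $\theta'$ differ only at $B$. The $X_i$ have the same distribution under both, so we condition on them. The values $Y_1,\dots,Y_n$ then carry the same information as the signs $\sigma_j$ of the segments visited by $X_1,\dots,X_n$. These signs are independent across groups, and only the groups in $B$ have different distributions under $\theta$ and $\theta'$.

Consider a group in $B$ with $\nu$ visited segments. We claim that the squared Hellinger distance between the two distributions of its revealed signs is at most
$$32\pi^2\nu+2\cdot1_{\{\nu>G/4\}}.\tag{12}$$
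This is immediate if $\nu=0$, $\nu>G/4$ or $\pi>1/4$.

In the remaining case, reveal the signs one at a time. After $i<\nu$ signs, of which $i_+$ are positive, the next one is positive with probability
$$\frac{G(1\pm\pi)/2-i_+}{G-i},$$
where the sign $\pm$ depends on the hypothesis. Both values lie in $[1/8,7/8]$, and they differ by at most $4\pi/3$. The Kullback–Leibler divergence between Bernoulli distributions with parameters $a$ and $a'$ is at most $(a-a')^2/(a'(1-a'))$, which here is at most $17\pi^2$. The chain rule proves (12).

By (11), $\nu$ is bounded by a binomial variable whose mean and variance are at most $\alpha G$. Chebyshev's inequality and $G\pi=v\ge1$ give
$$\mathbf P\{\nu>G/4\}\le64\alpha/G\le64\alpha G\pi^2 .$$
So the expectation of (12) is at most $160\alpha G\pi^2$. Summing over the $H/\omega$ groups in $B$ and using (8),
$$\mathcal H^2(P_\theta,P_{\theta'})\le160\alpha kH\pi^2\le4000\alpha=1/4 .$$

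Now apply (7) with $a_B=\eta\pi\|\Phi_B\|$. By (9), the maximal risk is at least
$$c\,\eta\pi t/h=c\alpha\min\{k\pi t/(nh),\ h^r\}.$$
The lemma follows from (8). Since $\mu$ is the same in all examples, knowing it does not help. □

*The term $n^{-\gamma}$.* Let $h$ be the largest power of two not exceeding $h_0=n^{-\gamma/r}$. We choose $M$ so that the second term in Lemma 3 is at least $c\,\Gamma(h_0)=cn^{-\gamma}$, with $\Gamma$ as in (4). The first term is also at least $cn^{-\gamma}$, so this suffices.

In cases 1 and 2, let $M$ be the largest power of two not exceeding $n^{1/d}$. Then $k\ge2^{-d}n$ and $\max\{1,kh\}\le nh_0$.

- In case 1, $h\le n^{-1/q}\le M^{-p}$, so $t=h$. The second term is at least $c(nh_0)^{-1/2}$.
- In case 2, $p\le d/2$ and $h_0\ge n^{-1/q}$, so $t\ge cn^{-1/q}$. The second term is at least $cn^{-1/q-1/2}h_0^{-3/2}$.

In cases 3 and 4, let $M$ be the largest power of two not exceeding $h_0^{-1/p}$. Then $t=h$ and $2^{-d}h_0^{-q}\le k\le h_0^{-q}\le n$, where the last inequality holds because $\gamma q\le r$.

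- In case 3, $\max\{1,kh\}\le h_0^{1-q}$. The second term is at least $cn^{-1}h_0^{-(q+1)/2}$.
- In case 4, $kh\le1$. The second term is at least $cn^{-1}h_0^{-q}$.

*The term $(n+N)^{-r/(2r+1)}$.* This is the classical bound for density estimation. Let $h$ be the largest power of two not exceeding $(n+N)^{-1/(2r+1)}$. Put $\varphi=\psi-\psi(\cdot-1/2)$ and
$$f_\theta(y)=f_0(y)+\frac{h^r}6\sum_{i=0}^{1/h-1}\theta_i\,\varphi(y/h-i).$$
These are $(r,c)$-smooth densities which are at least $1/6$ on $[0,1]$.

Let $Y$ have density $f_\theta$, and take $X=(Y+1,0,\dots,0)$ and $m(x)=x^{(1)}-1$. The data are then equivalent to $n+N$ independent copies of $Y$. Changing one $\theta_i$ gives a squared Hellinger distance of at most $(n+N)h^{2r+1}/6\le1/4$. So (7) yields the lower bound $ch^r$.

The larger of the two lower bounds is at least half their sum, which completes the proof. □
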